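\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Net-Trim by Symmetry: A Short Proof of the Sample Complexity Guarantee}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sample complexity theorem for Net-Trim, the convex pruning method of Aghasi, Abdi, Nguyen and Romberg. The theorem states that a rectified linear unit with $N$ inputs and $s$ nonzero weights is recovered exactly from $(11s+7)\mu\log N$ Gaussian samples, with probability exceeding $1-N^{1-\mu}$. The original proof uses matrix concentration to handle the dependence between the samples and the activation pattern. We remove this dependence by giving each sample a random sign. What remains is one orthogonal projection and two one-dimensional Gaussian integrals. The argument also improves the constant: $(4s+4)(\mu\log N+1/2)$ samples suffice.
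\end{abstract}

\section{Introduction}

A trained neural network often has many more connections than it needs to produce its responses. Net-Trim \cite{AANR} removes connections one layer at a time, by finding the weights of least $\ell_1$ norm that reproduce the layer's output on the training data. For the rectified linear unit (ReLU), this search can be posed as a convex program. The main theorem of \cite{AANR}, Theorem~3 in the arXiv version, shows that the program finds an $s$-sparse neuron from $\mathcal{O}(s\log N)$ Gaussian samples.

Each sample that activates the neuron gives a linear equation in the weights, so the problem resembles compressed sensing. The obstacle is that the neuron selects these samples itself. They all lie in one half-space, and the matrix they form is not Gaussian. However, an equation does not change when both sides are multiplied by $-1$, and a Gaussian vector conditioned on a half-space through the origin becomes Gaussian again when it is given a random sign. Our proof is built on this observation.

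\subsection{Previous Work}

The proof in \cite{AANR} starts from optimality conditions for a program with slack variables and constructs a least squares dual certificate. It bounds the norm of the certificate through the smallest eigenvalue of the Gram matrix of the active samples, using a fourth moment computation and the matrix Bernstein inequality \cite{Tropp}. It then tunes a threshold to balance two failure probabilities.

Aghasi, Abdi and Romberg \cite{AAR} later treated subgaussian inputs by the small ball method, and obtained a sample size of order $s\log(N/s)$ with unspecified constants. Gradient methods for the same observation model are analyzed by Soltanolkotabi \cite{Sol} and by Chen and Maleki \cite{CM}. We know of no proof of the explicit Net-Trim bound other than the original one.

For linear measurements, the closest argument is that of Cand\`es and Recht \cite{CR}, who obtain a sample size of about $2s\log N$ from the least squares certificate of Fuchs \cite{Fuchs}. The vector $\g$ in our proof is a multiple of that certificate. Its independence from the columns outside the support, the union bound over those columns, and the chi-squared law governing its length are all in \cite{CR}. There the law is obtained from the inverse Wishart distribution, and a footnote interprets it as a distance to a subspace. We obtain it from the classical independence of a Gaussian sample mean and its residuals.

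Random signs are also a classical device, going back at least to Wendel \cite{Wendel} in geometric probability. The fact that even functions of a symmetric random vector are unaffected by conditioning on a half-space is a case of the invariance principle for skew-symmetric distributions \cite{AC}. Our contribution is to apply this symmetry to the Net-Trim constraints and to shorten the linear argument that follows.

\subsection{Summary of the Technical Contributions}

We show that the equality constraints of Net-Trim are equivalent to $m$ standard Gaussian equations, where $m$ is the number of heads in $P$ fair coin tosses and $P$ is the sample size. Given $m$, we bound the probability of failure by the single term
\[
N\rho^{\,m-s+1},\qquad \rho=\sqrt{s/(s+1)}.
\]
This bound holds for every $m$ and is geometric in $m$, so the binomial theorem averages it exactly. As a result, no eigenvalue has to be estimated, and no concentration inequality is needed for the number of active samples or for the length of the certificate.

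\subsection{Notations and Organization of the Paper}

Section~\ref{sec:model} recalls the convex program, Section~\ref{sec:results} states the results, and Section~\ref{sec:disc} compares the proof with earlier ones. The proofs are in Section~\ref{sec:proofs} and use no result from the works cited above.

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. A \emph{Gaussian matrix} has independent $\mathcal{N}(0,1)$ entries. The columns of $\X$ indexed by $\Omega$ form the matrix $\X_{:,\Omega}$. Maxima of vectors are taken entrywise.

\section{Neuron Model and the Convex Program}\label{sec:model}

A neuron with weights $\w^*\in\R^N$ responds to the samples $\X=[\x_1,\cdots,\x_P]\in\R^{N\times P}$ with $\y=\max(\X^\top\w^*,0)$. Let $\Omega=\{p:y_p>0\}$ be the set of active samples. Net-Trim with zero tolerance solves
\begin{equation}\label{prog}
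\min_{\w}\;\|\w\|_1\quad \text{s.t.}\quad
\begin{cases}
\x_p^\top\w=y_p, & p\in\Omega,\\
\x_p^\top\w\le 0, & p\notin\Omega.
\end{cases}
\end{equation}
The vector $\w^*$ is always feasible. We say that \eqref{prog} \emph{recovers} $\w^*$ if $\w^*$ is its unique minimizer, and that it \emph{fails} otherwise. For a whole layer, the zero tolerance program consists of one copy of \eqref{prog} per neuron.

\section{Sample Complexity and Model Learning}\label{sec:results}

\begin{theorem}\label{main}
Let $N\ge2$ and $s\ge1$, let $\w^*\in\R^N$ be a fixed vector with at most $s$ nonzero entries, and let $\X\in\R^{N\times P}$ be a Gaussian matrix. Then
\begin{equation}\label{bound}
\PP\{\text{\eqref{prog} fails}\}<N\exp\left(\frac12-\frac{P}{4s+4}\right).
\end{equation}
In particular, if $\mu>1$ and $P\ge\lfloor(11s+7)\mu\log N\rfloor$, then \eqref{prog} recovers $\w^*$ with probability exceeding $1-N^{1-\mu}$.
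\end{theorem}

The last sentence is Theorem~3 of \cite{AANR}, with the sample size rounded in either direction. The condition $N\ge2$ is implicit there, since $N=1$ would prescribe no samples. By \eqref{bound}, the same probability is already reached when $P\ge(4s+4)(\mu\log N+1/2)$.

The guarantee for a layer follows as in \cite{AANR}, by applying the theorem to neuron $k$ with $\mu_k$ in place of $\mu$ and taking a union bound.

\begin{corollary}
Let $N\ge2$, and let the $k$-th column of $\W^*\in\R^{N\times M}$ have $s_k$ nonzero entries, where $1\le s_k\le s_{\max}$. For $\mu>1$ and $P\ge(11s_{\max}+7)\mu\log N$ Gaussian samples, all columns are recovered with probability exceeding
\[
1-\sum_{k=1}^M N^{1-\mu_k},\qquad \mu_k=\mu\,\frac{11s_{\max}+7}{11s_k+7}.
\]
\end{corollary}

The next statement is not needed for the theorem. It shows that the passage to linear measurements loses nothing.

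\begin{proposition}\label{exact}
Fix $\w^*\ne\zero$. Let $q_m$ be the probability that $\w^*$ uniquely minimizes $\|\w\|_1$ subject to $\A\w=\A\w^*$, for a Gaussian matrix $\A\in\R^{m\times N}$, with $q_0=0$. With $P$ Gaussian samples, \eqref{prog} recovers $\w^*$ with probability exactly
\[
2^{-P}\sum_{m=0}^P\binom{P}{m}q_m .
\]
\end{proposition}

\section{Discussion and Conclusion}\label{sec:disc}

The proof of Theorem~\ref{main} has three steps. Step~1 makes the active set independent of the equations, so the truncated Gaussian distribution of \cite{AANR} and its moments never arise. Step~2 replaces the optimality conditions and the inverse Gram matrix by a projection and one chain of inequalities. Step~3 replaces the matrix Bernstein inequality and the tuned threshold by an exact expectation. Steps~2 and~3 also use less than the linear analysis of \cite{CR}, which needs a chi-squared tail bound and a threshold of its own.

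Proposition~\ref{exact} explains why the constant $2$ of the linear problem becomes $4$ here. For exact recovery of a fixed neuron, the ReLU has the same effect as discarding each measurement independently with probability $1/2$. This depends on the symmetry of the samples. The nonnegative inputs of deeper layers lack that symmetry, and for them we refer to \cite{AAR}.

\section{Appendix: Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{main}}

If $\w^*=\zero$, recovery is certain. Otherwise, since the right side of \eqref{bound} increases with $s$, it suffices to prove \eqref{bound} when $\w^*$ has exactly $s$ nonzero entries. Permuting coordinates and changing their signs preserves both the $\ell_1$ norm and the law of the samples. We may therefore assume that $w_1^*,\dots,w_s^*>0$ and $w_j^*=0$ for $j>s$.

Set $\rho=(1+1/s)^{-1/2}$. For a standard normal variable $\zeta$ and $t\ge0$,
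\begin{equation}\label{gauss}
\PP\{|\zeta|\ge t\}\le e^{-t^2/2}\qquad\text{and}\qquad \E\, e^{-\zeta^2/(2s)}=\rho .
\end{equation}
The first follows by integrating $e^{-(u+t)^2/2}\le e^{-t^2/2}e^{-u^2/2}$ over $u\ge0$. The second is the Gaussian integral.

\medskip
\noindent\textbf{Step 1. Making the active set independent.}
Generate the samples as $\x_p=\sigma_p\z_p$, where $\Z=[\z_1,\cdots,\z_P]$ is a Gaussian matrix and the $\sigma_p$ are independent uniform signs, independent of $\Z$. By symmetry, $\X$ is a Gaussian matrix. Almost surely $\z_p^\top\w^*\ne0$ for all $p$, and then exactly one of the two values of $\sigma_p$ puts $p$ in $\Omega$. Given $\Z$, the set $\Omega$ is thus a uniformly random subset of $\{1,\dots,P\}$. In particular, \emph{$\Omega$ is independent of $\Z$}.

Condition on $\Omega$ and put $m=|\Omega|$. Then
\[
\A=(\Z_{:,\Omega})^\top=[\va_1,\cdots,\va_N]\in\R^{m\times N}
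\]
is a Gaussian matrix. The equality constraints of \eqref{prog} read $\sigma_p\z_p^\top\w=\sigma_p\z_p^\top\w^*$ for $p\in\Omega$, which is to say $\A\w=\A\w^*$. We will show that
\begin{equation}\label{cond}
\PP\{\text{\eqref{prog} fails}\mid\Omega\}\le N\rho^{\,m-s+1}.
\end{equation}
If $m<s$, the right side is at least $1$. So assume $m\ge s$, in which case $\va_1,\dots,\va_s$ are almost surely linearly independent.

\medskip
\noindent\textbf{Step 2. A sufficient condition for recovery.}
Define
\[
\bar{\va}=\frac1s\sum_{i=1}^s\va_i,\qquad V=\operatorname{span}\{\va_1-\bar{\va},\dots,\va_s-\bar{\va}\},
\]
and let $\g$ be the orthogonal projection of $\bar{\va}$ onto $V^\perp$. The space $V$ consists of the combinations of $\va_1,\dots,\va_s$ whose coefficients sum to zero. Hence $\dim V=s-1$ and $\bar{\va}\notin V$, and so
\[
\g^\top\va_i=\g^\top\bar{\va}=\|\g\|^2>0\qquad\text{for } i\le s .
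\]
Suppose that
\begin{equation}\label{good}
|\g^\top\va_j|<\|\g\|^2\qquad\text{for all } j>s .
\end{equation}
By linear independence, any feasible $\w\ne\w^*$ has $w_j\ne0$ for some $j>s$. Therefore
\[
\|\g\|^2\,\|\w^*\|_1=\g^\top\A\w^*=\g^\top\A\w\le\sum_{j=1}^N|\g^\top\va_j|\,|w_j|<\|\g\|^2\,\|\w\|_1 ,
\]
and \eqref{prog} recovers $\w^*$.

\medskip
\noindent\textbf{Step 3. Bounding the probability of failure.}
The mean $\bar{\va}\sim\mathcal{N}(\zero,\I/s)$ and the residuals $\va_i-\bar{\va}$, $i\le s$, are jointly Gaussian, with $\E\,\bar{\va}(\va_i-\bar{\va})^\top=\I/s-\I/s=\zero$. So $\bar{\va}$ is independent of $V$. Given $V$, the coordinates of $\g$ in an orthonormal basis of $V^\perp$ are then $m-s+1$ independent $\mathcal{N}(0,1/s)$ variables.

For $j>s$ the column $\va_j$ is independent of $\g$, so given $\g$ the variable $\g^\top\va_j/\|\g\|$ is standard normal. The two parts of \eqref{gauss} now give
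\[
\PP\left\{|\g^\top\va_j|\ge\|\g\|^2\;\middle|\;\Omega\right\}\le\E\left[e^{-\|\g\|^2/2}\;\middle|\;\Omega\right]=\rho^{\,m-s+1}.
\]
A union bound over the indices in \eqref{good} proves \eqref{cond}.

Finally, $m$ is binomial with parameters $P$ and $1/2$. Averaging \eqref{cond} gives
\[
\PP\{\text{\eqref{prog} fails}\}\le N\rho^{1-s}\left(\frac{1+\rho}{2}\right)^{P}<N\sqrt e\,\left(1-\frac1{4s+4}\right)^P,
\]
because $\rho^{1-s}=(1+1/s)^{(s-1)/2}<\sqrt e$ and $\rho=\sqrt{1-1/(s+1)}\le1-1/(2s+2)$. This proves \eqref{bound}.

For the last assertion, $(3s-1)\mu\log N>1$ implies $\lfloor(11s+7)\mu\log N\rfloor\ge(8s+8)\mu\log N$. The right side of \eqref{bound} is then at most $\sqrt e\,N^{1-2\mu}$, which is less than $N^{1-\mu}$ since $N^\mu>2>\sqrt e$. \qed

\subsection{Proof of Proposition \ref{exact}}

By Step~1 above, it suffices to show that, almost surely, deleting the inequality constraints of \eqref{prog} does not affect whether $\w^*$ is the unique minimizer. If it is the unique minimizer without them, it remains so with them. Conversely, suppose that $\w\ne\w^*$ satisfies the equalities and $\|\w\|_1\le\|\w^*\|_1$. Almost surely $\x_p^\top\w^*<0$ for every $p\notin\Omega$, so $\w^*+t(\w-\w^*)$ is feasible for \eqref{prog} when $t\in(0,1)$ is small enough. By convexity its $\ell_1$ norm is at most $\|\w^*\|_1$, and \eqref{prog} fails. \qed

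\end{document}
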